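# Lifelong Bandit Optimization: Any Domain, One Task per Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent solves $m$ bandit tasks of length $n$ that share an unknown kernel, which combines $s$ out of $p$ base kernels. Existing methods reach the regret of an oracle that knows the kernel only under conditions on the signal strength or on the geometry of the domain. We determine the price of the unknown kernel without these conditions. For every fixed $s$ and $\varepsilon>0$, on any domain and for adversarial tasks, we obtain lifelong regret $m\sqrt n+p^{1/2+\varepsilon}\sqrt{mn}$, up to logarithms and powers of the true dimension. A lower bound matches this rate up to $p^\varepsilon$. Thus about $p$ tasks are necessary and sufficient to reach the oracle rate, although there are about $p^s$ candidate kernels. The main tool is a geometric result. In any dictionary, about $p^{1+\varepsilon}$ points detect every sparse combination, even when its components nearly cancel.

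## 1 Introduction

A system that tunes many related models should become better at tuning. Schur et al. (2023) formalize this as *lifelong bandit optimization*. Tasks arrive one at a time, and their rewards lie in the function space of one unknown kernel, a sparse combination of $p$ known base kernels. Their algorithm LiBO learns this kernel and approaches the regret of an oracle that knows it.

That guarantee rests on two assumptions. Every active kernel must contribute a signal of constant strength (*beta-min*), and the exploratory data must separate the features (*compatibility*). Both can fail. A relevant feature may appear late or weakly, and useful base kernels are often nearly dependent. We ask what the shared kernel is worth on its own: *how many tasks are needed to reach the oracle rate when neither assumption holds?*

The problem is difficult for two reasons. First, a missing feature can hide. A combination of nearly dependent features may be large on a tiny part of the domain and small at all the points that test the features individually. Second, the errors that matter are close to the noise level of one task. Evidence must be pooled over tasks whose rewards and near-optimal regions are unrelated.

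We show that for every fixed sparsity the answer is essentially $p$. We first prove that sparse combinations have only about $p$ places to hide, whatever the dictionary (Theorems 3.1 and 3.2). We then design the *Audited Lifelong Bandit Optimizer* (AuLiBO), which inspects these places at random and reweights the candidate kernels. Its regret is an oracle term that does not depend on $p$, plus a term of order $p^{1/2+\varepsilon}\sqrt{mn}$ (Theorem 4.1). Both terms are necessary (Proposition 4.2). Section 5 discusses related work, and the appendices contain complete proofs.

## 2 Problem Statement

Let $\mathcal X$ be any set. We are given base kernels $k_j(x,x')=\phi_j(x)^\top\phi_j(x')$ for $j\in[p]$, where $\phi_j(x)\in\mathbb R^{d_j}$ and $\|\phi_j(x)\|_2\le1$. The true kernel uses an unknown nonempty set $J^\star\subset[p]$ with
$$|J^\star|\le s,\qquad \sum_{j\in J^\star}d_j\le d^\star .$$
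We may take $s\le d^\star$. Task $t\in[m]$ has reward function
$$f_t(x)=\sum_{j\in J^\star}\phi_j(x)^\top\beta_t^{(j)},\qquad \|\beta_t\|_2\le B,\qquad \|f_t\|_\infty\le1,$$
where $B\ge1$. An adversary may choose $\beta_t$ after seeing the earlier tasks.

At step $i\in[n]$ of task $t$, the agent picks $x_{t,i}$ and observes $f_t(x_{t,i})$ plus independent, centered, 1-sub-Gaussian noise. The *lifelong regret* is
$$R(m,n)=\sum_{t=1}^m\sum_{i=1}^n\Big(\sup_x f_t(x)-f_t(x_{t,i})\Big).$$
The agent knows $m,n,s,d^\star$ and $B$. An oracle that also knows $J^\star$ has minimax regret $md^\star\sqrt n$, up to logarithms. We write $\ell=\log(10Bd^\star mn)$.

## 3 Testing Sparse Kernel Combinations

To check a model, the agent needs a few points that reveal any large error. A separate design for each support uses about $p^s$ points. One design for the span of all features uses about $p$ points, but it may see only a polynomially small fraction of the error. We show that sparsity gives few points and high sensitivity together.

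The obstruction would be a large family of sparse functions, each nearly invisible where the others peak. Our first theorem excludes such families.

**Theorem 3.1 (Few hiding places).** *For every $s\ge1$ and $\varepsilon\in(0,1]$ there is $C$ such that the following holds. Let $V_1,\dots,V_p\subset\mathbb R^N$ be subspaces of dimension at most $d$, where $d\ge1$, and let $W\ge3$. For $a\in[N]$ let*
$$g_a=\sum_{i=1}^s g_{a,i},\qquad g_{a,i}\in V_{j_i(a)},\qquad \|g_{a,i}\|_\infty\le W .$$
*If $g_a(a)=1$ and $|g_a(z)|\le N^{-\varepsilon}$ for all $z\ne a$, then*
$$N\le C\,p^{1+\varepsilon}(d\log W)^C .$$

The parameter $W$ measures cancellation among the components. The logarithmic dependence is essential, because in our application $W$ grows polynomially with $n$.

**Theorem 3.2 (Test sets).** *For every $s\ge1$ and $\varepsilon\in(0,1]$ there is $C$ such that the following holds. Let $A$ be a finite nonempty set, let $V_1,\dots,V_p\subset\mathbb R^A$ have dimension at most $d$, and let $W\ge3$. Put*
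$$M=\lceil Cp^{1+\varepsilon}(d\log W)^C\rceil,\qquad F=Cp^{\varepsilon}(d\log W)^C .$$
*There are points $z_1,\dots,z_M\in A$ such that*
$$\max_{i\le M}|g(z_i)|\ge \|g\|_\infty/F$$
*for every $g=g_1+\dots+g_s$ with $g_i\in\bigcup_jV_j$ and $\|g_i\|_\infty\le W\|g\|_\infty$.*

Appendix B contains the proofs, which we now sketch. View the $g_a$ as rows of a matrix. For each $T\subset[s]$, group rows into cells by joining those that use the same subspace in a position from $T$. The matrix starts as a sum of $s$ parts, each of low rank on its own cells but possibly of very large norm.

After passing to a large set of rows with good expansion, two parts can cancel only along a few directions of a coarser cell. We move these directions to the coarser cell, which reduces a weighted total norm by a constant factor. Ranks grow only additively, so after logarithmically many rounds all parts have small rank and small norm. Such parts cannot produce a diagonal of ones on many more than $p$ rows.

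**Comparison with Prior Work.** Without sparsity, Theorem 3.1 is false. For $\varepsilon<1/2$, near-orthogonal vectors give such matrices with rank $O(N^{2\varepsilon}\log N)$ (see Alon, 2009). For differences of two functions, a bound of our form follows from graph spanners (Althöfer et al., 1993). Universal discretization (Dai and Temlyakov, 2023) treats sparse functions under conditioning assumptions on the dictionary.

Our proof borrows the choice of an extremal expanding subgraph from Komlós and Szemerédi (1996), and the link between small-set expansion and eigenvalue counts from Arora et al. (2010). Related uses of sparse real linear dependencies appear in Barak et al. (2011) and Dvir et al. (2019).

## 4 Lifelong Bandit Optimization

AuLiBO solves each task by successive elimination at tolerances $\tau=2,1,\frac12,\dots$. For each tolerance it keeps a distribution $Q_\tau$ over supports. These distributions are all that it carries between tasks.

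Given the active set, the agent builds a small design such that, at every action, at least half of the $Q_\tau$-mass can predict the reward from the design. The average of these predictions is the *consensus*. The agent then tosses a coin. It either eliminates actions using the consensus, or it *audits* the consensus at one random point of a test set. An audit rewards the supports that flagged this point as a possible hiding place, and it penalizes those that predicted it wrongly. Appendix A gives the pseudo-code.

### 4.1 Regret Bounds

**Theorem 4.1.** *For every $s\ge1$ and $\varepsilon\in(0,1]$ there is $C=C(s,\varepsilon)$ such that, in the setting of Section 2, AuLiBO satisfies*
$$\mathbb E R(m,n)\le \underbrace{C_0\,m\,d^\star\sqrt n\;\ell^{5/2}}_{\text{oracle rate}}+\underbrace{C\,p^{1/2+\varepsilon}(d^\star\ell)^C\sqrt{mn}}_{\text{learning the kernel}},$$
*where $C_0$ is an absolute constant.*

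The proof is in Appendix C. The consensus is linear in the reward function, so its error is $s$-sparse in a transformed dictionary. By Theorem 3.2, an audit meets a harmful error with probability about $1/p$, and it then raises the expected log-weight of $J^\star$. Roughly $p$ audits of faulty consensuses therefore suffice to learn the kernel.

Let $\tau_0$ be the final tolerance. An audit at tolerance $\tau$ costs about $1/\tau$, so a task can afford $n\tau_0\tau$ audits. Hence about $p/(n\tau_0\tau)$ tasks use a faulty consensus, each at cost $n\tau$. The total is about $mn\tau_0+p/\tau_0$, and optimizing over $\tau_0\gtrsim d^\star/\sqrt n$ gives the theorem.

Near $\tau_0$, the error at a test point is too small to see in one task. There we use products of independent residuals, which estimate its square without bias. This keeps $p$ out of the first term.

### 4.2 Optimality

**Proposition 4.2.** *Let $2\le p\le mn$ and $d^\star\le\sqrt n$. For every algorithm there is an instance of Section 2 with*
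$$\mathbb E R(m,n)\ge \tfrac1{60}\big(md^\star\sqrt n+\sqrt{pmn}\big).$$

Appendix D derives this from classical lower bounds. Together, the two results determine the number of tasks.

**Corollary 4.3 (Task complexity).** *Fix $s$ and let $p\to\infty$ with $n\ge p$ and $d^\star\ell=p^{o(1)}$. Average regret $O(d^\star\sqrt n\,\ell^{5/2})$ per task is attainable on all instances once $m\ge p^{1+o(1)}$. No algorithm attains it on all instances unless $m\ge p^{1-o(1)}$.*

The term $\sqrt{pmn}$ already arises for $p$ independent arms and identical tasks. Thus, for fixed $s$ and $d^\star$, arbitrary correlations between kernels and adversarial tasks cost at most $p^\varepsilon$ and logarithms more than this simplest case.

## 5 Related Work

Kassraie et al. (2022) learn a sparse kernel from offline tasks, and Schur et al. (2023) introduce the lifelong problem. Their costs are logarithmic in $p$, as are those of Hao et al. (2020), Cella and Pontil (2021) and Kassraie et al. (2023). All of these require well-conditioned data. Proposition 4.2 shows that some such assumption is necessary for a logarithmic cost.

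Representation learning assumes a shared subspace, which is less structure than a shared support. Hu et al. (2021) allow general action sets, but their per-task regret grows with the ambient dimension however many tasks there are. Yang et al. (2022) assume diverse tasks. Duong et al. (2024) remove diversity on ellipsoids, and Duong et al. (2026) continue this line with efficient algorithms. Selection among Gaussian process priors (Ziomek et al., 2025; Sandberg and Haghir Chehreghani, 2025) pays polynomially in the number of candidates, here about $p^s$.

| | Conditions | Lifelong regret |
|---|---|---|
| Abbasi-Yadkori et al. (2012), task by task | none | $m\sqrt{pn}$ |
| Hu et al. (2021) | concurrent tasks | $m\sqrt{pn}+p\sqrt{mn}$ |
| Duong et al. (2024) | ellipsoid, norms bounded below | $m\sqrt n+p(mn)^{2/3}+mp^2+np$ |
| Schur et al. (2023) | beta-min, compatibility | $m\sqrt n+(mn)^{1/3}\log^{3/4}p$ |
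| **AuLiBO** | none | $m\sqrt n+p^{1/2+\varepsilon}\sqrt{mn}$ |
| Lower bound | none | $m\sqrt n+\sqrt{pmn}$ |

*Table 1: Rates for $d_j=1$ and fixed $s$, with most logarithms omitted.*

AuLiBO uses several known ideas. Elimination with experimental designs is standard (Lattimore and Szepesvári, 2020). Duong et al. (2024) combine random meta-exploration with exponential weights over representations. Our reward for flagged points resembles the bonus of Zhang (2022), and the flags are barycentric spanners (Awerbuch and Kleinberg, 2008).

## 6 Conclusion

A shared sparse kernel is by itself enough for lifelong transfer. For fixed sparsity, its worst-case price is about one task per base kernel.

The result is statistical. AuLiBO enumerates supports, and $C(s,\varepsilon)$ grows quickly with $s$. Unlike LiBO, it needs bounds on $s$ and $d^\star$, and it matches the oracle's rate instead of wrapping an arbitrary base policy. Removing these limitations and finding the optimal dependence on $s$ remain open.

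## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.
- S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.
- L. Cella, M. Pontil. Multi-task and meta-learning with sparse linear bandits. *UAI*, 2021.
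- F. Dai, V. Temlyakov. Universal sampling discretization. *Constr. Approx.*, 2023.
- T. Duong, Z. Wang, C. Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. *NeurIPS*, 2024.
- T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- Z. Dvir, A. Golovnev, O. Weinstein. Static data structure lower bounds imply rigidity. *STOC*, 2019.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.
- P. Kassraie, N. Emmenegger, A. Krause, A. Pacchiano. Anytime model selection in linear bandits. *NeurIPS*, 2023.
- P. Kassraie, J. Rothfuss, A. Krause. Meta-learning hypothesis spaces for sequential decision-making. *ICML*, 2022.
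- J. Komlós, E. Szemerédi. Topological cliques in graphs II. *Combin. Probab. Comput.*, 1996.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Sandberg, M. Haghir Chehreghani. Adaptive prior selection in Gaussian process bandits with Thompson sampling. arXiv:2502.01226, 2025.
- F. Schur, P. Kassraie, J. Rothfuss, A. Krause. Lifelong bandit optimization: no prior and no regret. *UAI*, 2023.
- J. Yang, Q. Lei, J. Lee, S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.
- J. Ziomek, M. Adachi, M. Osborne. Time-varying Gaussian process bandits with unknown prior. *AISTATS*, 2025.

## A Pseudo-code of the Algorithm

Write $d=d^\star$ and discard base kernels with $d_j>d$. Let $\mathcal J$ be the family of nonempty $J$ with $|J|\le s$ and $\sum_{j\in J}d_j\le d$, so $|\mathcal J|\le p^s$. Let $\phi_J$ concatenate the features in $J$, and let $V_J$ be the span of its coordinates.

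The features are bounded and finite-dimensional, so some finite subset of $\mathcal X$ contains a $1/n$-optimal action for every admissible reward. We restrict $\mathcal X$ to this subset, at a total cost of $m$.

**Parameters.** Choose sufficiently large absolute constants $C_1,C_2,C_3$, in this order, and put
$$\lambda=e^{-10\ell},\quad \bar D=C_1d\ell,\quad b=7\sqrt{\bar D},\quad c=C_3d^2\ell^3,\quad W=64B\sqrt{\bar Dn}.$$
Take $M,F$ from Theorem 3.2 with exponent $\varepsilon/5$, and put
$$\gamma=\frac1{16dF},\quad \eta=\frac{\gamma^4}{600\,d\,b^4},\quad \Gamma=\frac{2cM(1+s\log p)}{\eta\gamma^4},\quad \tau_0=\sqrt{\frac cn}+\sqrt{\frac\Gamma{mn}} .$$
A tolerance $\tau>\tau_0$ is *coarse* if $\tau\ge\tau_0/\gamma^2$, and *fine* otherwise. Set $\alpha_\tau=\gamma$ if $\tau$ is coarse and $\alpha_\tau=1$ if it is fine. Define
$$N_\tau=\frac{c}{(\alpha_\tau\tau)^2},\qquad \chi_\tau=\frac{n\tau_0}{N_\tau\tau}.$$
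In both cases $N_\tau\tau\le c/\tau_0\le n\tau_0$.

**Consensus.** Given an active set $A$ and a distribution $Q$ on $\mathcal J$, fix $x_0\in A$. Write $\tilde g=g-g(x_0)$ for any function $g$. For a list $D$ of actions, let
$$\Sigma_J=\lambda I+\sum_{x\in D}\tilde\phi_J(x)\tilde\phi_J(x)^\top,\qquad \mathcal J(x)=\{J:\tilde\phi_J(x)^\top\Sigma_J^{-1}\tilde\phi_J(x)\le1\}.$$
Start with $D$ empty. While some $x\in A$ has $Q(\mathcal J(x))<1/2$, append it to $D$. Then define
$$w_J(x)=\big(\tilde\phi_J(x')^\top\Sigma_J^{-1}\tilde\phi_J(x)\big)_{x'\in D},\qquad \bar w(x)=\mathbb E_{J\sim Q}[w_J(x)\mid J\in\mathcal J(x)].$$
The error of the consensus on $g$ is $\mathcal Rg(x)=\tilde g(x)-\langle\bar w(x),\tilde g|_D\rangle$, for $x\in A$.

**Tests and flags.** Apply Theorem 3.2 to the spaces $\mathcal RV_{\{j\}}$ to obtain $z_1,\dots,z_M$. For each $J$ choose $S_J\subset[M]$ with $|S_J|\le d$ and
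$$\max_{i\le M}|\mathcal Rg(z_i)|\le d\max_{i\in S_J}|\mathcal Rg(z_i)|\quad\text{for all }g\in V_J .\tag{A.1}$$
A maximum-volume basis of the evaluation functionals has this property, by Cramer's rule.

**Measurement.** To measure a list of actions, query each entry $x$ and the point $x_0$ afresh, $\lceil C_2\ell\bar D/(\alpha_\tau\tau)^2\rceil$ times each. The difference $y(x)$ of the sample means is unbiased for $\tilde f_t(x)$.

**Audit.**

1. Draw $i$ uniformly from $[M]$ and set $z=z_i$. Take three independent measurements $y,y',y''$ of the list $(D,z)$.
2. Stop unless $\|y\|_\infty\le2\tau$. If $\tau$ is coarse, also stop unless $|y(z)-\langle\bar w(z),y_D\rangle|\ge\gamma\tau/2$.
3. Let $r'_J=(y'(z)-\langle w_J(z),y'_D\rangle)/\tau$, clipped to $[-b,b]$. Define $\bar r'$ in the same way from $\bar w$, and define $r''_J,\bar r''$ from $y''$.
4. With $\omega=Q\{J:i\in S_J\}$, set
$$X_J=\mathbf 1\{i\in S_J\}\,\bar r'\bar r''-4\omega\,\mathbf 1\{J\in\mathcal J(z)\}\,r'_Jr''_J .$$
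Multiply $Q(J)$ by $e^{\eta X_J}$ and renormalize.

**AuLiBO.** Initialize each $Q_\tau$ to be uniform on $\mathcal J$. In each task, start from $A=\mathcal X$ and $\tau=2$, and repeat:

1. If $\tau\le\tau_0$, or fewer than $N_\tau$ steps remain, play any action of $A$ until the task ends.
2. Compute the consensus, tests and flags for $(A,Q_\tau)$.
3. With probability $\chi_\tau/(1+\chi_\tau)$, audit and update $Q_\tau$.
4. Otherwise *eliminate*. Measure $D$ and set $\hat f(x)=\langle\bar w(x),y_D\rangle$. Keep the actions with $\hat f(x)\ge\max_A\hat f-\tau/4$, and halve $\tau$.

## B Sparse Test Sets (Proofs of Theorems 3.1 and 3.2)

Notation in this appendix is local, and $C$ denotes constants depending only on $s,\varepsilon$. Set $q=\lceil4/\varepsilon\rceil$ and $\theta=\varepsilon/2^{s+3}$. For Theorem 3.1 we may assume $N\ge3$ and $d\le N$. The letters $S,T,T',U$ denote nonempty subsets of $[s]$. Vector norms use counting measure.

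### B.1 Cells and Expansion

For $\Omega\subset[N]$, join $a,a'\in\Omega$ if $j_i(a)=j_i(a')$ for some $i\in T$. The connected components are the *$T$-cells*, and $n_T(\Omega)$ is their largest size. There are at most $p$ of them, and they refine the $S$-cells when $T\subset S$.

Fix a nonempty $\Omega$ maximizing $|\Omega|\prod_Tn_T(\Omega)^{-\theta}$. Comparing it with $[N]$ and with any nonempty $\Omega'\subset\Omega$ gives, for all $U$,
$$|\Omega|\ge N^{1-\varepsilon/8},\qquad |\Omega'|\le|\Omega|\big(n_U(\Omega')/n_U(\Omega)\big)^\theta.\tag{B.1}$$
From now on, cells are those of $\Omega$. The operator $\mathsf E_T$ averages over $T$-cells, and $1_G$ multiplies by the indicator of $G$.

**Lemma B.1.** *Let $U=T\cup T'$, $0<\vartheta\le1/2$ and $\rho=(2\log(eN)/\vartheta)^{4/\theta}$. There is $G\subset\Omega$ with $|\Omega\setminus G|\le\vartheta|\Omega|$ such that $H=\mathsf E_T1_G\mathsf E_{T'}$ satisfies the following.*

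*(a) For $h\ge0$ and $2\le r<\infty$, we have $\|Hh\|_r\le\vartheta^{2/r}\|h\|_r+\rho\|\mathsf E_Uh\|_r$. The same holds for $H^\top$.*

*(b) If $t$ is an integer with $\vartheta^{2t}\le N^{-1/2}$, then $(HH^\top)^{2t}$ has trace at most $9\rho^2$ on each $U$-cell.*

*Both properties persist when $G$ is replaced by a subset.*

*Proof.* Put $\xi=\rho^{-\theta/2}$. Call $(A,A')$ *small* if $A$ is a union of $T$-cells, $A'$ is a union of $T'$-cells, and both have size at most $n_U(\Omega)/\rho$.

Start with $G=\Omega$ and $\Omega'=\emptyset$. While a small pair has $|A\cap A'\cap G|>\xi(|A|+|A'|)$, add $A\cap A'\cap G$ to $\Omega'$ and remove $A\cup A'$ from $G$. Rows added at different times share no $T$-cell or $T'$-cell. Hence $n_U(\Omega')\le n_U(\Omega)/\rho$, and (B.1) gives $|\Omega'|\le\xi^2|\Omega|$. At most $\xi|\Omega|\le\vartheta|\Omega|$ rows are removed. At the end, every small pair satisfies
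$$|A\cap A'\cap G|\le\min\{\xi(|A|+|A'|),|A|,|A'|\}\le\sqrt{2\xi|A||A'|}.$$

For $h\ge0$, sorting the entries and applying Cauchy–Schwarz gives
$$\int_0^\infty|\{h>x\}|^{1/2}dx\le\sqrt{\log(eN)}\,\|h\|_2.$$
Integrating the bound for small pairs over level sets therefore shows that $1_AH1_{A'}$ has $\ell_2$ operator norm at most $\sqrt{2\xi}\log(eN)\le\vartheta$.

For (a), take $A=\{Hh>\rho\mathsf E_Uh\}$ and $A'=\{\mathsf E_{T'}h>\rho\mathsf E_Uh\}$. By Markov's inequality they form a small pair within each $U$-cell. Moreover,
$$Hh\le1_AH1_{A'}h+\rho\mathsf E_Uh.$$
The operator $1_AH1_{A'}$ is block diagonal over $U$-cells. Its norm is at most $\vartheta$ on $\ell_2$ and at most $1$ on $\ell_\infty$, so Riesz–Thorin interpolation gives (a). The argument for $H^\top$ is symmetric.

For (b), start from a coordinate vector in a $U$-cell $\mathcal C$. The operators $H,H^\top$ preserve this cell and do not increase the $\ell_1$ norm. Applying (a) with $r=2$ a total of $2t$ times bounds each column of $(HH^\top)^t$ by
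$$\vartheta^{2t}+2\rho|\mathcal C|^{-1/2}\le3\rho|\mathcal C|^{-1/2}.$$
Summing the squares proves (b). Finally, shrinking $G$ decreases the nonnegative entries of $H$. ∎

### B.2 Parameters and a Norm

Put $K=2^{s+4}$ and $\delta=1/(24\cdot4^sK^s)$. Let $I=\lceil C_I\log(NW)\rceil$, which will bound the number of rounds. Set
$$\mu_1=d,\qquad F_1=2^{s+3}I\mu_1,\qquad \Theta_1=1.$$
For $j=2,\dots,s$, write $y_{j-1}=\max(F_{j-1},\Theta_{j-1})$ and define
$$\vartheta_j=\Big(\frac{\delta}{2y_{j-1}^2}\Big)^{q/2}N^{-1/t_j},\qquad \rho_j=\Big(\frac{2\log(eN)}{\vartheta_j}\Big)^{4/\theta},\qquad r_j=9\rho_j^2\Big(\frac{F_{j-1}}\delta\Big)^{4t_j},$$
$$\mu_j=2^sIr_j,\qquad F_j=2^{s+3}I\mu_j,\qquad \Theta_j=\frac2\delta\sqrt{\rho_jF_j}\,\Theta_{j-1}.$$
Here the $t_j$ are positive integers. The sequences $\mu_j,F_j,\Theta_j$ increase, and
$$y_j\le(Cy_{j-1})^{Ct_j}N^{C/t_j},$$
with $C$ independent of the $t_j$. Choose $t_s$ large, then $t_{s-1}$ much larger, and so on, depending only on $s,\varepsilon$. This ensures
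$$y_s\le(CId)^CN^{\varepsilon/(16q)}.\tag{B.2}$$
The constant in (B.2) does not depend on $C_I$, which we fix below.

For every pair $T,T'$ of which neither contains the other (*incomparable*), apply Lemma B.1 with $\vartheta_{|T\cup T'|}$. Let $G$ be the intersection of the resulting sets. Then $|G|\ge\frac34|\Omega|$.

For a matrix $v\in\mathbb R^{\Omega\times[N]}$, operators act on columns and powers are entrywise. Define
$$\|v\|_S=\big\|(\mathsf E_Sv^2)^{1/2}\big\|_q,\qquad \|v\|=\Big(\sum_S\Theta_{|S|}^q\|v\|_S^q\Big)^{1/q},$$
where $\|\cdot\|_q$ sums over all entries. These are norms, monotone in $|v|$. We use three facts.

- Jensen's inequality gives $\|v\|\le2^s\Theta_s\|v\|_q$.
- If $v,w$ have disjoint supports, then $\|v+w\|^q\ge\|v\|^q+\|w\|^q$.
- An operator that is block diagonal over $S$-cells multiplies $\|\cdot\|_S$ by at most its $\ell_2$ norm.

**Lemma B.2.** *Suppose $v$ is supported on rows in $G$ and $v^2\le F_{|T|}\mathsf E_Tw^2$. Then $\Theta_{|S|}\|v\|_S\le\delta\|w\|$ for every $S\not\supset T$.*

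*Proof.* If $S\subsetneq T$, then $\|v\|_S\le F_{|T|}^{1/2}\|w\|_T$, and $\Theta_{|S|}F_{|T|}^{1/2}\le\delta\Theta_{|T|}$.

Otherwise $S,T$ are incomparable. Let $U=S\cup T$ and $j=|U|$. Apply Lemma B.1(a) with $r=q/2$ to each column of $\mathsf E_Tw^2$, and sum by Minkowski's inequality. This gives
$$\|v\|_S^2\le F_{j-1}\big(\vartheta_j^{4/q}\|w\|_T^2+\rho_j\|w\|_U^2\big).$$
Take square roots and multiply by $\Theta_{|S|}\le\Theta_{j-1}$. By the definitions of $\vartheta_j$ and $\Theta_j$, each term contributes at most $\delta\|w\|/2$. ∎

### B.3 Removing Cancellation

Let $u(a,z)=g_a(z)$ for $a\in\Omega$ and $z\in[N]$. The hypotheses give
$$N^{-1/2}\le\|u\|\le2^s\Theta_s(2|\Omega|)^{1/q}.\tag{B.3}$$

**Lemma B.3.** *There are $L\subset G$ with $|L|\ge|\Omega|/2$ and matrices $u_T$ such that $\sum_Tu_T=1_Lu$, each $u_T$ has rank at most $\mu_s$ on the rows of each $T$-cell, and $\|u_T\|\le16K^s\|u\|$.*

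*Proof.* We maintain a set $L$ of live rows and parts $u_T$ supported on $L$ that sum to $1_Lu$. Initially $L=G$, the live rows of $u_{\{i\}}$ are the vectors $g_{a,i}$, and the other parts are zero. During the first $I$ rounds, $u_T$ will have rank at most $\mu_{|T|}$ on each $T$-cell. The potential is
$$\Psi=\sum_TK^{-2|T|}\|u_T\|.$$

In a round, choose $T$ maximizing $K^{-|T|}\|u_T\|$ and put $\kappa=\|u_T\|$. Then
$$\|u_{T'}\|\le K^{|T'|-|T|}\kappa\quad\text{for all }T',\qquad \Psi\le2^sK^s\cdot K^{-2|T|}\kappa.\tag{B.4}$$
If $\kappa<16\|u\|$, stop. Otherwise we reduce $\Psi$ by a factor depending only on $s,q$.

*Step 1: local projections.* For each $S$, let $P_S$ project orthogonally, within each $S$-cell, onto the column space of $u_S$ on that cell. Thus $P_Su_S=u_S$. Delete each row $a$ for which $P_S(a,a)>F_{|S|}/|\mathcal C|$ for some $S$, where $\mathcal C$ is its $S$-cell. By the trace bound on $P_S$, this removes at most $|\Omega|/(8I)$ rows.

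Let $1'$ be the indicator of the remaining live rows. Cauchy–Schwarz gives $(1'P_Sv)^2\le F_{|S|}\mathsf E_Sv^2$. Using contraction for the components of the norm that contain $S$, and Lemma B.2 for the others, we get
$$\|1'P_Sv\|\le(1+2^s\delta)\|v\|\le2\|v\|.\tag{B.5}$$

If $\|u_T-1'u_T\|\ge\kappa/16$, multiply all parts by $1'$ and end the round. The norm of $u_T$ falls by the factor $(1-16^{-q})^{1/q}$, which suffices by (B.4). Assume from now on that $\|u_T-1'u_T\|<\kappa/16$.

*Step 2: interactions have low rank.* Let $T'$ be incomparable with $T$. Put $U=T\cup T'$, $j=|U|$ and $Y=P_T1'P_{T'}$. Entrywise, $|1'P_T1'|\le F_{j-1}1_G\mathsf E_T1_G$, and likewise for $T'$. On each $U$-cell, Lemma B.1(b) therefore gives
$$\operatorname{tr}(YY^\top)^{2t_j}=\operatorname{tr}\big((1'P_T1')(1'P_{T'}1')\big)^{2t_j}\le9\rho_j^2F_{j-1}^{4t_j}.$$
So $Y$ has at most $r_j$ singular values above $\delta$ on each $U$-cell. Let $\Pi_{T'}$ project onto the corresponding left singular vectors. Its range lies in that of $P_T$.

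Delete the rows with $\Pi_{T'}(a,a)>F_j/|\mathcal C|$, where $\mathcal C$ is the $U$-cell of $a$. Over all $T'$, this removes at most $|\Omega|/(8I)$ rows. Let $1''$ be the indicator of the remaining live rows. We claim that
$$\|1''(Y-\Pi_{T'}Y)v\|\le3\cdot2^s\delta\|v\|.\tag{B.6}$$

For $S\supset U$, the weighted $S$-component is at most $\delta\|v\|$, because $Y-\Pi_{T'}Y$ has $\ell_2$ norm at most $\delta$. For $S\not\supset U$ we bound the two terms separately.

- Since $(1''\Pi_{T'}Yv)^2\le F_j\mathsf E_Uv^2$, Lemma B.2 bounds this term by $\delta\|v\|$.
- If $S\not\supset T$, Lemma B.2 and (B.5) bound the term $1''Yv$ by $\delta\|1'P_{T'}v\|\le2\delta\|v\|$.
- If $S\supset T$, then $S\not\supset T'$. We have $\|Yv\|_S\le\|1'P_{T'}v\|_S$, and Lemma B.2 bounds the term $1''Yv$ by $\delta\|v\|$.

Summing over $S$ proves (B.6).

*Step 3: transfer to coarser cells.* For $T'\not\subset T$ define
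$$v_{T'}=\begin{cases}P_T1'u_{T'}&\text{if }T'\supsetneq T,\\ \Pi_{T'}P_T1'u_{T'}&\text{if }T',T\text{ are incomparable.}\end{cases}$$
Add each $v_{T'}$ to $u_T$ and subtract it from $u_{T\cup T'}$. Then multiply all parts by $1''$. The new parts sum to $1''u$.

The columns of every $v_{T'}$ lie in the range of $P_T$, so the rank of $u_T$ on a $T$-cell does not grow. For $U\supsetneq T$, subtracting $v_U$ replaces $u_U$ by $(\mathrm{Id}-P_T1')u_U$. This operator is block diagonal over $U$-cells, so it does not increase the rank on any of them. The other subtractions add at most $2^sr_{|U|}$. The rank bounds therefore hold for $I$ rounds.

Apply $P_T1'$ to the identity $\sum_{T'}u_{T'}=1_Lu$. It shows that the new $T$-part is $1''$ times
$$P_T(u_T-1'u_T)+P_T1'u-\sum_{T'\subsetneq T}P_T1'u_{T'}-\sum_{T'\text{ incomparable}}(\mathrm{Id}-\Pi_{T'})P_T1'u_{T'}.$$
By (B.4)–(B.6), its norm is at most
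$$\frac\kappa8+\frac\kappa8+\frac{2^{s+1}}K\kappa+3\cdot4^s\delta K^s\kappa=\frac\kappa2.$$

Also, $\|1''v_{T'}\|\le3\|u_{T'}\|$. With $U=T\cup T'$, the transfer of $v_{T'}$ raises the $U$-term of $\Psi$ by at most
$$3K^{-2|U|+|T'|-|T|}\kappa\le3K^{-2|T|-1}\kappa.$$
There are at most $2^s$ transfers. So $\Psi$ falls by at least $(\frac12-\frac3{16})K^{-2|T|}\kappa$, which suffices by (B.4).

*Step 4: termination.* Initially $\Psi\le s2^s\Theta_sNW$. Before stopping, $\Psi\ge K^{-2s}N^{-1/2}$. Hence at most $C\log(\Theta_sNW)$ rounds can occur. By (B.2) and $d\le N$, this is at most $C(\log(NW)+\log I)$, which is less than $I$ when $C_I$ is large. The rounds delete at most $|\Omega|/4$ rows in total, and (B.4) gives the final norm bounds. ∎

### B.4 Proof of Theorem 3.1

Fix a $T$-cell $\mathcal C$. Let $e(z)$ be the root mean square of column $z$ of $u_T$ on $\mathcal C$, and put $x_{\mathcal C}=|\mathcal C|\sum_ze(z)^q$. Thus $\sum_{\mathcal C}x_{\mathcal C}=\|u_T\|_T^q$.

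The trace of a matrix is at most the square root of its rank times its Frobenius norm. With Hölder's inequality,
$$\Big|\sum_{a\in\mathcal C}u_T(a,a)\Big|\le\Big(\mu_s|\mathcal C|\sum_{z\in\mathcal C}e(z)^2\Big)^{1/2}\le\sqrt{\mu_s}\,|\mathcal C|^{1-2/q}x_{\mathcal C}^{1/q}.$$
Sum over the at most $p$ cells, using Hölder's inequality again, and then over $T$. Since $u(a,a)=1$, Lemma B.3 and (B.3) give
$$\frac{|\Omega|}2\le\sum_T\sqrt{\mu_s}\,|\Omega|^{1-2/q}p^{1/q}\|u_T\|_T\le Cy_s^2|\Omega|^{1-1/q}p^{1/q}.$$
Thus $|\Omega|\le Cy_s^{2q}p$. By (B.1) and (B.2),
$$N^{1-\varepsilon/4}\le Cp\,(d\log(NW))^C.$$
Absorb the powers of $\log N$ into $N^{\varepsilon/4}$, and use $1/(1-\varepsilon/2)\le1+\varepsilon$. ∎

### B.5 Proof of Theorem 3.2

Let $N\ge3$ be the least integer exceeding the bound of Theorem 3.1, and put $\zeta=N^{-\varepsilon}$. Normalize the nonzero functions in the statement to have $\|g\|_\infty=1$. They lie in at most $p^s$ spaces of dimension at most $sd$. They therefore contain a $\zeta/2$-net $\mathcal N$ of size at most $p^s(5/\zeta)^{sd}$. For each $g\in\mathcal N$ choose $x_g$ with $|g(x_g)|=1$.

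Join distinct $g,h\in\mathcal N$ if $|g(x_h)|>\zeta$ or $|h(x_g)|>\zeta$. An independent set of size $N$ would contradict Theorem 3.1, after restricting to its peak points and adjusting signs.

By Turán's theorem, every $\mathcal N'\subset\mathcal N$ has at least $|\mathcal N'|^2/(2N)$ ordered pairs with $|g(x_h)|>\zeta$, counting $g=h$. So one point $x_h$ detects a $1/(2N)$ fraction of $\mathcal N'$. Choosing points greedily covers $\mathcal N$ with at most $1+2N\log|\mathcal N|$ points. Every normalized function has absolute value at least $\zeta/2$ at one of them. Running this argument with $\varepsilon/3$, and repeating points if needed, gives the stated $M$ and $F$. ∎

## C Lifelong Analysis (Proof of Theorem 4.1)

We use the notation of Appendix A and write $f$ for the current reward function.

**Lemma C.1.** *The design has $|D|\le\bar D$. If $J\in\mathcal J(x)$, then $\|w_J(x)\|_2\le1$, and hence $\|\bar w(x)\|_2\le1$. If $J^\star\in\mathcal J(x)$, then*
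$$|\tilde f(x)-\langle w_{J^\star}(x),\tilde f|_D\rangle|\le B\sqrt\lambda.$$

*Proof.* Each appended point raises $\mathbb E_{J\sim Q}\log\det(\Sigma_J/\lambda)$ by at least $\frac12\log2$. This quantity is at most $d\log(1+4s|D|/\lambda)$, which gives $|D|\le C_1d\ell$. Next, $\|w_J(x)\|_2^2\le\tilde\phi_J(x)^\top\Sigma_J^{-1}\tilde\phi_J(x)$. Finally, the prediction error of $J^\star$ equals $\lambda\tilde\phi_{J^\star}(x)^\top\Sigma_{J^\star}^{-1}\beta_t$, and Cauchy–Schwarz bounds it. ∎

By the choice of $C_3$, an audit or an elimination uses at most $N_\tau$ queries. Each is therefore completed once started.

Call a measurement *accurate* if its error vector has Euclidean norm at most $\alpha_\tau\tau/32$. For large $C_2$, sub-Gaussian tail bounds give two facts.

- A measurement is accurate with probability at least $1-e^{-10\ell}$. Then the residuals for $\bar w(z)$ and for $J\in\mathcal J(z)$, divided by $\tau$, have error at most $\alpha_\tau/16$.
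- If such a normalized residual has mean in $[-b+1,b-1]$, clipping changes its mean by at most $e^{-10\ell}$.

Call $A$ *valid* at tolerance $\tau$ if it contains a maximizer of $f$ and all its actions are $\tau$-optimal. Call a step *faulty* if $A$ is valid and $\|\mathcal Rf\|_\infty>\tau/16$. Both properties are determined before the coin is tossed.

**Lemma C.2 (Progress of an audit).** *Given the history, an audit at tolerance $\tau$ increases $\log Q_\tau(J^\star)$ in expectation by at least*
$$\frac{\eta\gamma^2}{2M}\mathbf 1\{\text{faulty}\}-\frac{34\eta^2b^4d}{M}\mathbf 1\{\tau\text{ fine}\}-3e^{-8\ell}.$$

*Proof.* We always have $|X_J|\le5b^2$ and $\mathbb E_QX_J^2\le34\omega b^4$. The increment is therefore at least $-1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it is also at least
$$\eta(X_{J^\star}-\mathbb E_QX_J)-34\eta^2\omega b^4$$
whenever an update occurs. An inaccurate screening measurement $y$ costs at most $e^{-10\ell}$ in expectation.

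Condition on $i$ and on an accurate $y$ that passes the screening. Then $|\tilde f|\le3\tau$ on $(D,z)$, whether or not $A$ is valid. Put
$$\Delta_J=\frac{\tilde f(z)-\langle w_J(z),\tilde f|_D\rangle}\tau,\qquad \Delta=\frac{\mathcal Rf(z)}\tau.$$
For $J\in\mathcal J(z)$ we have $|\Delta_J|\le3(1+\sqrt{\bar D})\le b-1$, and $\Delta$ is the conditional mean of these numbers. Since $Q(\mathcal J(z))\ge1/2$, Jensen's inequality gives
$$\mathbb E_Q\big[\mathbf 1\{J\in\mathcal J(z)\}\Delta_J^2\big]\ge\Delta^2/2.$$

By independence, $r'_Jr''_J$ and $\bar r'\bar r''$ have means $\Delta_J^2$ and $\Delta^2$, up to $2be^{-10\ell}$. If $J^\star\in\mathcal J(z)$, Lemma C.1 and $\tau\ge n^{-1/2}$ give $\Delta_{J^\star}^2\le e^{-8\ell}$. The conditional expected increment is thus at least
$$\eta\,\mathbf 1\{i\in S_{J^\star}\}\Delta^2+\eta\omega(\Delta^2-34\eta b^4)-2e^{-8\ell}.\tag{C.1}$$

If $\tau$ is coarse, passing the screening implies $|\Delta|\ge\gamma/4$. The middle term of (C.1) is then nonnegative, by the choice of $\eta$. If $\tau$ is fine, that term is at least $-34\eta^2b^4\omega$, and the average of $\omega$ over $i$ is at most $d/M$.

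Now suppose the step is faulty. The function $\mathcal Rf$ is a sum of at most $s$ elements of the spaces $\mathcal RV_{\{j\}}$. Each has norm at most
$$2B(1+\sqrt{\bar D})\le W\|\mathcal Rf\|_\infty.$$
Theorem 3.2 and (A.1) give an index $i\in S_{J^\star}$ with $|\Delta|\ge\gamma$. This index is drawn with probability $1/M$. Because $A$ is valid, every accurate $y$ then passes the screening. So the first term of (C.1) contributes at least $\eta\gamma^2/(2M)$. ∎

**Lemma C.3.** *Let $Z_\tau$ be the number of faulty eliminations at tolerance $\tau$, over all tasks. Then $n\tau\,\mathbb EZ_\tau\le2mn\tau_0$.*

*Proof.* At every step the odds of auditing are $\chi_\tau$. The expected number of faulty audits is therefore $\chi_\tau\mathbb EZ_\tau$. Each task has at most one elimination at tolerance $\tau$, so the expected number of all audits is at most $m\chi_\tau$. There are never more than $mn$ audits.

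The value $\log Q_\tau(J^\star)$ starts at $-s\log p$ or above and never exceeds zero. Summing Lemma C.2 gives
$$\mathbb EZ_\tau\le\frac{2M(1+s\log p)}{\eta\gamma^2\chi_\tau}+\frac{68\eta b^4d\,m}{\gamma^2}\mathbf 1\{\tau\text{ fine}\}.$$
Multiply by $n\tau$. Since $\chi_\tau\ge n\tau_0\gamma^2\tau/c$, the first term becomes at most $\Gamma/\tau_0\le mn\tau_0$. A fine tolerance satisfies $\tau<\tau_0/\gamma^2$, so the second term also becomes at most $mn\tau_0$. ∎

**Proof of Theorem 4.1.** Each task begins with a valid set. Consider an accurate elimination from a valid set at a step that is not faulty. Then $\|\hat f-\tilde f\|_\infty\le\tau/8$ on $A$. A maximizer survives, and every survivor is $\tau/2$-optimal. So validity is preserved.

If validity is first lost at tolerance $\tau$, all later actions lie in the last valid set. The rest of the task then costs at most $n\tau$. By Lemma C.3, faulty eliminations cost at most $2mn\tau_0$ per tolerance in expectation. Inaccurate eliminations cost at most $2mne^{-10\ell}\le1$ per tolerance.

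It remains to count the regret while the set is valid. In one task and at one tolerance, the elimination costs at most $N_\tau\tau\le n\tau_0$. The audits cost at most $\chi_\tau N_\tau\tau=n\tau_0$ in expectation. Under either stopping condition, the final steps of the task cost at most $n\tau_0$.

There are $O(\ell)$ tolerances, so
$$\mathbb ER(m,n)=O(\ell\,mn\tau_0)=O\big(m\,d\sqrt n\,\ell^{5/2}+\ell\sqrt{\Gamma mn}\big),$$
with absolute constants. Finally, $\log W=O(\ell)$ gives
$$\Gamma\le C\,MF^8(d\ell)^C(1+\log p)\le C'p^{1+2\varepsilon}(d\ell)^{C'},$$
where $C,C'$ depend only on $s,\varepsilon$. ∎

## D Lower Bound (Proof of Proposition 4.2)

We use standard Gaussian noise and two families of instances.

The first follows Auer et al. (2002). Take $\mathcal X=[p]$ and $\phi_j(x)=\mathbf 1\{x=j\}$. Put $T=mn$ and $\Delta=\frac12\sqrt{p/T}$. When all rewards have mean zero, some arm $j$ is played at most $T/p$ times in expectation. Let every task have reward $\Delta\phi_j$. The relative entropy from the zero model to this one is at most $\Delta^2T/(2p)=1/8$. By Pinsker's inequality, arm $j$ is now played at most $T/p+T/4\le3T/4$ times in expectation. The regret is at least $\Delta T/4=\sqrt{pmn}/8$.

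For the second, let the true kernel be the linear kernel on the unit ball of $\mathbb R^{d^\star}$. The proof of Theorem 24.2 in Lattimore and Szepesvári (2020) gives a prior on vectors of squared norm $(d^\star)^2/(48n)\le1$ under which every policy has expected regret at least $d^\star\sqrt n/(16\sqrt3)$. Draw the tasks independently from this prior. Earlier tasks then carry no information about the current one, so the bounds add over tasks.

The larger of the two lower bounds is at least their average, which proves the claim. ∎
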